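# About Minimization of a Strongly Convex Function on a Proximally Smooth Set Given by a Membership Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\subset\mathbb R^n$, $n\ge2$, be proximally smooth with constant $R$ and contain a given ball $B_\delta(x_1)$. Let $f$ be strongly convex with constant $\varkappa$, with gradients bounded by $m$ on the lower level set of $x_1$. We ask whether $f$ can be minimized on $A$ when the metric projection is replaced by a test of membership in $A$. If $m/\varkappa\le\sqrt{2R\delta+\delta^2}$, the problem is equivalent to a convex one, and a randomized method solves it with $n^2$ tests up to logarithmic factors. This threshold is exact: above it, no method that stops after finitely many tests approximates the optimal value to arbitrary accuracy on all such problems. Suppose in addition that every point of $A$ lies within $\sqrt{R\delta}$ of the center of a ball of radius $\delta$ contained in $A$, and that $m/\varkappa\le R/2$. Then for large $T=m/(\varkappa\sqrt{R\delta})$ the worst-case number of tests is between $nT$ and $n^2T$, up to constant and logarithmic factors.

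**Keywords:** proximally smooth set, strongly convex function, membership oracle, cutting plane method, lower complexity bound

**Mathematics Subject Classification:** 49J52, 90C26, 52A30, 68Q25

## 1. Introduction and notation

We study the problem
$$\min_{x\in A}f(x)\tag{1}$$
in a real Hilbert space $\mathcal H$. The set $A$ is closed and *proximally smooth with constant* $R$, that is, the distance function $d_A$ is continuously differentiable where $0<d_A<R$. The function $f:\mathcal H\to\mathbb R$ is *strongly convex with constant* $\varkappa$, that is, $f-\frac\varkappa2\|\cdot\|^2$ is continuous and convex. Whenever we count operations, $\mathcal H=\mathbb R^n$.

We write $B_r(a)$ for a closed ball, $P_A$ for the metric projection, $f'(x)$ for any subgradient, $f_*=\inf_Af$, and $\mathcal L_f(\alpha)=\{x\mid f(x)\le\alpha\}$. Throughout, a point $x_1$ and numbers $\delta,m>0$ are given with
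$$B_\delta(x_1)\subset A,\qquad \|f'\|\le m\ \text{ on }\mathcal L_f(\alpha),\qquad\text{where }\alpha=f(x_1).\tag{2}$$
Put $r=m/\varkappa$. Strong convexity gives
$$f(x_1)-\inf_{\mathcal H}f\le\varkappa r^2/2,\qquad \operatorname{diam}\mathcal L_f(\alpha)\le2r.\tag{3}$$

Balashov [2, Theorem 2.3] proved that if $r<R$ and $f'$ is Lipschitz continuous, then the gradient projection algorithm converges linearly to the unique solution of (1). Each step needs $P_A$, and [2, Remark 2.4] obtains it from the distance function. The later papers [3, 4] also take the projection as given. But computing $P_A$ is itself a problem of the form (1). **Can (1) be solved if we can only test whether a point belongs to $A$?**

For convex sets the answer is classical: an inner ball and a membership test suffice for optimization in polynomial time [8]. About $n^2$ tests are enough [10], and the exponent 2 cannot be lowered [12]. Sampling from nonconvex bodies given by such a test is studied in [13]. We know of no earlier answer for the problem (1).

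Let us fix the model. A deterministic *method* knows $n,R,\delta,\varkappa,m,x_1$ and $f$. It chooses each test point, and finally its output, as a function of the previous answers. A randomized method is a random choice of a deterministic one. An *$\varepsilon$-solution*, $0<\varepsilon\le1/2$, is a point $x\in A$ with $f(x)\le f_*+\varepsilon\varkappa r^2$. Our lower bounds hold even for the easier task of estimating $f_*$.

In Section 2 we show that the convex theory extends exactly up to $r=\sqrt{2R\delta+\delta^2}$. Beyond this value one inner ball is not enough. In Sections 3 and 4 we treat sets that are uniformly thick, with $r<R$. There the dependence on $\delta$, which is logarithmic for convex sets, becomes $r/\sqrt{R\delta}$.

We shall use the following known facts.

**Proposition 1.1** ([6, Theorem 4.1], see [2, Proposition 1.2]). *A closed set $A$ is proximally smooth with constant $R$ if and only if it satisfies the supporting condition: whenever $0<d_A(x)<R$ and $a\in P_Ax$, the open ball of radius $R$ centered at $a+R\frac{x-a}{\|x-a\|}$ misses $A$. In this case $P_Ax$ is a single point for all such $x$.*

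Put $C=\{c\mid d_A(c)\ge R\}$. Every $x\notin A$ either lies in $C$ or lies in its open supporting ball. Hence, for $\eta\ge0$,
$$B_\eta(x)\subset A\iff\|x-c\|\ge R+\eta\quad\forall c\in C.\tag{4}$$
For $x=(1-t)a+tb$, $t\in[0,1]$, we have the identity
$$\|x-c\|^2=(1-t)\|a-c\|^2+t\|b-c\|^2-t(1-t)\|a-b\|^2.\tag{5}$$
Let $a,b\in A$ and $d=d_A(x)<R$. Taking for $c$ the center of the supporting ball, we get the familiar estimate (cf. [14])
$$d\,(2R-d)\le t(1-t)\|a-b\|^2.\tag{6}$$

**Proposition 1.2** ([10, Theorem 1]). *Let $K\subset\mathbb R^n$ be a convex set given by a membership test, with $B_{r_0}(w_0)\subset K\subset B_{r_1}(w_0)$. Let $F$ be a convex function given by its values, and let $\eta>0$. A randomized method finds, with constant probability, a point $w$ with $d_K(w)\le\eta$ and $F(w)\le\min_KF+\eta(\max_KF-\min_KF)$. It uses $O(n^2\log^{O(1)}\frac{nr_1}{\eta r_0})$ tests and values, and $O(n^3\log^{O(1)}\frac{nr_1}{\eta r_0})$ arithmetic operations.*

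**Proposition 1.3** ([9]). *A halfspace bounded by a hyperplane through the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume.*

**Proposition 1.4** (a consequence of [5]). *If $\xi_i$ are independent and uniform on $[-1,1]$, then the density of a nonzero finite sum $\sum a_i\xi_i$ is at most $(\sum a_i^2)^{-1/2}$.*

## 2. One inner ball

Put $\rho=\sqrt{2R\delta+\delta^2}$ and assume $x_1=0$. We use the standard lifting to a paraboloid, which turns balls into halfspaces [7]. In $\mathcal H\times\mathbb R$ define
$$\hat x=(x,\|x\|^2),\qquad E=\{(x,s)\mid s\ge\|x\|^2\},\qquad o=(0,-r^2).$$
For $w=(x,s)\in E$, the ray from $o$ through $w$ enters $E$ at the point $(1-\lambda)o+\lambda w=\widehat{\pi(w)}$, where
$$\pi(w)=\lambda x,\qquad\lambda=\frac{2r^2}{r^2+s+\sqrt{(r^2+s)^2-4r^2\|x\|^2}}\in(0,1].\tag{7}$$
Indeed, $\lambda$ is the least positive root of $\lambda^2\|x\|^2-\lambda(r^2+s)+r^2=0$. Note that $\|\pi(w)\|\le r$, and that $\lambda<1$ if $s>\|x\|^2$.

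**Lemma 2.1.** *If $r\le\rho$, then the set $K=\{w\in E\mid\pi(w)\in A\}$ is closed and convex, and $\hat a\in K$ for all $a\in A$.*

*Proof.* The set is closed because $\pi$ is continuous. Consider the convex set
$$M=\{(x,s)\mid s-2\langle c,x\rangle+\|c\|^2\ge R^2\quad\forall c\in C\}.$$
By (4), $\hat x\in M$ if and only if $x\in A$. Also $\|c\|^2\ge(R+\delta)^2\ge R^2+r^2$ for $c\in C$, so $o\in M$.

Let $V$ be the union of the open rays from $o$ through points of $M\cap E$. This set is convex, and we claim that $K=V\cap E$. If $w\in K$, then $w$ lies on the ray through $\widehat{\pi(w)}\in M\cap E$. Conversely, let $w\in E$ lie on the ray through $v\in M\cap E$. The entry point $\widehat{\pi(w)}$ belongs to $[o,v]\subset M$, so $\pi(w)\in A$. Finally, $\hat a\in M\cap E\subset K$ for $a\in A$. $\square$

**Theorem 2.2.** *Suppose that (2) holds with $x_1=0$ and that $r\le\sqrt{2R\delta+\delta^2}$. Then the problem (1) has a unique solution. It is equivalent to minimization of the convex function*
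$$F(x,s)=f(x)+\tfrac\varkappa2\,(s-\|x\|^2)$$
*on the bounded closed convex set $K_0=K\cap\{s\le r^2\}$, in the following sense:*
$$\min_{K_0}F=f_*,\qquad\pi(w)\in A,\quad f(\pi(w))\le F(w)\quad\forall w\in K.$$
*Membership in $K_0$ is decided by one test of membership in $A$.*

*Proof.* By (3), $F(o)\le\inf_{\mathcal H}f$. For $w\in K$, convexity of $F$ gives
$$f(\pi(w))\le(1-\lambda)F(o)+\lambda F(w)\le(1-\lambda)f(\pi(w))+\lambda F(w).\tag{8}$$
Hence $f_*\le f(\pi(w))\le F(w)$.

For $a\in A$, the point $b=\pi(\hat a)$ satisfies $\hat b\in K_0$ and $F(\hat b)=f(b)\le f(a)$. Thus $\inf_{K_0}F=f_*$. The infimum is attained by weak compactness, and $\pi$ maps a minimizer to a solution of (1).

Suppose that $a\ne b$ are two solutions. Then $w=(\hat a+\hat b)/2\in K$ has $F(w)\le f_*$ and $\lambda<1$. The first inequality in (8) gives $f_*\le F(o)\le\inf_{\mathcal H}f$. So both points minimize $f$ on $\mathcal H$, which contradicts strong convexity. $\square$

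If $\delta>r$, we may replace $\delta$ by $r$ without violating the hypotheses. So the assumption $\delta\le r$ below costs nothing.

**Corollary 2.3.** *Let $\mathcal H=\mathbb R^n$ and $\delta\le r\le\sqrt{2R\delta+\delta^2}$. Let $G$ be a known Lipschitz constant of $f$ on $B_{2r}(x_1)$, and put $\Lambda=\log\frac{nG}{\varkappa\delta\varepsilon}$. A randomized method finds an $\varepsilon$-solution with probability at least $2/3$, using $O(n^2\Lambda^{O(1)})$ tests and values of $f$ and $O(n^3\Lambda^{O(1)})$ arithmetic operations.*

*Proof.* Rescale so that $r=\varkappa=1$; then $G\ge1$. For $w_0=(0,\delta^2/2)$ we have $B_{\delta^2/4}(w_0)\subset K_0\subset B_2(w_0)$. Near $K_0$ the function $F$ is Lipschitz with constant $O(G)$.

Let $w$ be given by Proposition 1.2, and put $\theta=4\eta/\delta^2$. The point $w'=(w+\theta w_0)/(1+\theta)$ lies in $K_0$, and $F(w')\le f_*+O(G\eta/\delta^2)$. Choose $\eta$ to be a small multiple of $\varepsilon\delta^2/G$ and return $\pi(w')$. Repeating a constant number of times and keeping the best feasible point gives probability $2/3$. $\square$

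**Theorem 2.4.** *Let $n\ge2$, $r>\rho=\sqrt{2R\delta+\delta^2}$ and $f(x)=\frac\varkappa2\|x-re_1\|^2$, so that $x_1=0$ and $m=\varkappa r$ are admissible in (2). Fix $\varepsilon_0<\frac\varkappa4(r-\rho)^2$. No randomized method that stops after finitely many tests estimates $f_*$ within $\varepsilon_0$, with probability greater than $1/2$, for every proximally smooth set with constant $R$ containing $B_\delta(0)$.*

*Proof.* Fix a unit vector $e$ and write $x=te+y$ with $y\perp e$. Put
$$Z=\{t\ge\rho,\ \|y\|\ge R\},\qquad A'_e=\{x\mid d_Z(x)\ge R\},\qquad A_e=A'_e\cap\{t\le\rho\}.$$
We have $d_Z(x)^2=(\rho-t)_+^2+(R-\|y\|)_+^2$. Hence $d_Z(0)=R+\delta$, and both sets contain $B_\delta(0)$. The set $A_e$ ends in a cusp at $\rho e$, and $A'_e\setminus A_e$ is the ray $\{te\mid t>\rho\}$.

Let us check the supporting condition. Suppose that $0<d_{A'_e}(x)<R$. Then $0<d_Z(x)<R$ and $y\ne0$. Put
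$$c=\max\{t,\rho\}\,e+\max\{\|y\|,R\}\frac y{\|y\|},\qquad a=c+R\frac{x-c}{\|x-c\|}.$$
The formula for $d_Z$ gives $d_Z(a)=R$, so $a\in A'_e$. The open ball of radius $R$ about $c\in Z$ misses $A'_e$, and $x$ lies between $c$ and $a$. So $a$ is the only nearest point, and the supporting condition holds for $A'_e$. If $t\le\rho$, then $a\in A_e$, and the same argument applies to $A_e$.

It remains to consider $A_e$ and points $x$ with $t>\rho$. Any point $(\rho-\tau)e+y'\in A_e$ satisfies $\tau\ge0$ and $\tau^2+\|y'\|^2\ge2R\|y'\|$. It follows that $d_{A_e}(\rho e+R\nu)\ge R$ for every unit vector $\nu$ with $\langle\nu,e\rangle\ge0$. This gives the supporting condition when $\|x-\rho e\|<R$. When $\|x-\rho e\|\ge R$, we claim that $d_{A_e}(x)\ge R$. Either $x\in Z$, or we can decrease $t$ until $\|x-\rho e\|=R$, and this does not increase the distance to $A_e$. Thus both sets are proximally smooth with constant $R$.

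Now choose $e$ uniformly in a small spherical cap around $e_1$. The optimal value on $A'_e$ is at most $\frac\varkappa2r^2\|e-e_1\|^2$. On $A_e$ it is at least $\frac\varkappa2(r\langle e,e_1\rangle-\rho)^2$. For a small cap the two values differ by more than $2\varepsilon_0$.

A deterministic method has only countably many possible test points, one for each finite list of answers. Almost surely none of them lies on the ray $A'_e\setminus A_e$. The method then behaves identically on the two sets and succeeds on at most one. Averaging over $e$ and over the random choice of the method completes the proof. $\square$

**Remark 2.5.** The condition $r<R$ of [2] therefore guarantees solvability by membership tests if and only if $\delta\ge(\sqrt2-1)R$. Theorem 2.2 itself does not need $r<R$. Its proof uses only (4) and the bound $\|f'(x_1)\|\le m$, so it applies to the complement of any union of open balls of radius $R$.

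**Remark 2.6.** Central projection from $o$ is the passage from the Poincaré model of hyperbolic space in $B_r(0)$ to the Klein model. In these terms, Lemma 2.1 says that $A\cap\operatorname{int}B_r(0)$ is hyperbolically convex. For local results on making sets of positive reach convex by a change of variables, see [11]. Here the radius is exact, and the objective becomes convex together with the set.

## 3. Cutting plane algorithm for thick sets

From now on $\mathcal H=\mathbb R^n$ and $\omega=\sqrt{R\delta}$. We call $A$ *$\delta$-thick* if for every $a\in A$ there is a point $u$ with
$$B_\delta(u)\subset A,\qquad\|u-a\|\le\omega.$$
For $\delta\le R$, a union of balls of radius $\delta$ is $\delta$-thick. A set with a uniform interior cone condition is $\delta$-thick for all small $\delta$, so corners are allowed. The case $r\le\omega$ is covered by Section 2.

Call a point $y$ *$s$-inner* if all the points $y\pm se_i$, $i=1,\dots,n$, belong to $A$. This is checked by $2n$ tests. The next lemma produces an approximate cut from a point whose depth in $A$ may be very small. The random finite differences in Step 3 of its proof are the idea of [10].

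**Lemma 3.1.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\ell\le R$, $0<\beta<1$ and $0<s\le c_0\beta^2n^{-5}\ell^3R^{-2}$.*

(i) *If $y$ is $s$-inner, then $B_\eta(y)\subset A$ for $\eta=s/(2\sqrt n)$.*

(ii) *Suppose that $z$ is $s$-inner and $x\in B_\ell(z)$ is not. With $O(n\log(R/s))$ tests one finds a unit vector $p$ which, with probability at least $1-\beta$, satisfies*
$$\langle p,a-x\rangle\le10\,\ell^2/R\qquad\forall a\in A\cap B_\ell(z).$$

*Proof.* Rescale so that $s=1$. Then $R\ge\ell\ge\ell^2/R\ge n^5/c_0$.

(i) Let $c\in C$ and $D=\|c-y\|$. For a suitable $u\in\{\pm e_i\}$ we have $\langle c-y,u\rangle\ge D/\sqrt n=2\eta D$. Hence
$$R^2\le\|c-y-u\|^2\le(D-2\eta)^2+1.$$
This gives $D\ge2\eta+R-1/R\ge R+\eta$, and (4) applies.

(ii) *Step 1: bisection.* Bisect $[z,x]$, keeping an inner first endpoint $y$ and a non-inner second endpoint $y'$. Stop as soon as $\|y'-y\|\le1$. Then $x-y'=\mu(y'-y)$ with $0\le\mu\le2\ell$. This takes $O(n\log R)$ tests.

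Move the origin to $y$. There is $u\in\{\pm e_i\}$ with $u\in A$ and $v=y'+u\notin A$. Note that $\|v\|\le2$.

*Step 2: a convex model.* Let $Q$ be the convex hull of $A\cap B_4(0)$, and let $h$ be its Minkowski function. By (i), $h$ is Lipschitz with constant $2\sqrt n$. For $c\in C$ the inequality $2\langle c,q\rangle\le\|c\|^2-R^2+16$ holds for $q\in A\cap B_4(0)$, hence for all $q\in Q$. With $\theta=16\sqrt n/R$ we get
$$\|(1-\theta)q-c\|^2-R^2\ge\theta(\|c\|^2-R^2)-16\ge2\theta R\eta-16=0.$$
Therefore
$$(1-\theta)Q\subset A\cap B_4(0)\subset Q.$$
On $B_3(0)$ we have $h\le6\sqrt n$. By bisection along a ray, $O(\log R)$ tests give the value of $h$ at any point of $B_3(0)$ with error at most $7\sqrt n\,\theta=112n/R$.

*Step 3: an approximate subgradient.* Put
$$\xi=\frac{\ell}{128R},\qquad\sigma=\frac\xi{8n},\qquad\tau=\frac{\beta\xi\sigma}{48n^{3/2}}.$$
Choose $q$ uniformly in the cube $v+[-\sigma,\sigma]^n$. Almost surely $h$ is differentiable at $q$. Let $g_i$ be the quotient $(h(q+\tau e_i)-h(q))/\tau$, computed from the approximate values of $h$.

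The derivative $\partial_ih(q)$ lies between the exact forward and backward quotients. Integrating along the $i$-th coordinate shows that the mean difference of these two quotients is at most $2\sqrt n\,\tau/\sigma$. Thus, for small $c_0$,
$$\mathbb E\|g-h'(q)\|\le n\Big(\frac{2\sqrt n\,\tau}\sigma+\frac{224n}{R\tau}\Big)\le\frac{\beta\xi}{12}.$$
So $\|g-h'(q)\|\le\xi/12$ with probability at least $1-\beta$. Assume this event. The subgradient inequality at $q$, together with $\|q-v\|\le\sqrt n\,\sigma$, gives
$$h(w)\ge h(v)+\langle g,w-v\rangle-\xi\qquad\forall w\in B_4(0).\tag{9}$$

Taking $w=0$ and $w=2v$ in (9), we get $|\langle g,v\rangle-h(v)|\le\xi$. Hence $\langle g,w\rangle\le1+2\xi$ on $Q$. Since $v\notin A$, we have $h(v)\ge1-\theta\ge1-\xi$. The point $b=(1-\theta)v/h(v)$ therefore lies in $A\cap B_2(0)$, and both $\langle g,v\rangle$ and $\langle g,b\rangle$ are at least $1-2\xi$. In particular $\|g\|\ge1/4$. For $p=g/\|g\|$ we obtain
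$$\langle p,w-b\rangle\le16\xi,\qquad\langle p,w-v\rangle\le16\xi\qquad\forall w\in Q.\tag{10}$$

*Step 4: passage to $B_\ell(z)$.* Let $a\in A\cap B_\ell(z)$ and $D=\|a-b\|$, so that $D\le3\ell$. Suppose that $D>1$. The point $b+(a-b)/D$ has its projection on $A$ in $B_4(0)$, at distance at most $D/R$ by (6). So (10) gives $\langle p,a-b\rangle\le16\xi D+D^2/R$. If $D\le1$, then (10) applies to $a$ directly. In both cases
$$\langle p,a-b\rangle\le48\xi\ell+9\ell^2/R.$$
Next, $\langle p,b-y'\rangle\le3$. Taking $w=u$ in (10) gives $\langle p,y'\rangle\ge-16\xi$, whence $\langle p,y'-x\rangle\le32\xi\ell$. The sum of these three bounds is $80\xi\ell+9\ell^2/R+3\le10\ell^2/R$. $\square$

The cut has an error of order $\ell^2/R$. We now show that a ball larger than this error always lies nearby, on a lower level of $f$.

**Lemma 3.2.** *Let $A$ be $\delta$-thick and $\omega\le r<R$. Let $z\in A\cap\mathcal L_f(\alpha)$ and $0<\Delta\le\varkappa r^2/2$. Put*
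$$\gamma=1-\frac rR,\qquad t=\frac{\gamma\omega}{10^4\,r},\qquad\ell=4t\sqrt{\frac{2\Delta}{\gamma\varkappa}}.\tag{11}$$
*If $(1-t/2)\Delta<f(z)-f_*\le\Delta$, then $A\cap B_\ell(z)$ contains a ball of radius $20\ell^2/R$ on which $f\le f_*+(1-t/2)\Delta$.*

*Proof.* The function $f$ is $m$-Lipschitz on the convex set $\mathcal L_f(\alpha)$. Considering the point where a segment would leave this set, we see that
$$f(x)+md\le\alpha\quad\Longrightarrow\quad f\le f(x)+md\ \text{ on }B_d(x).\tag{12}$$

Let $a,b\in A\cap\mathcal L_f(\alpha)$, $0<\tau\le\gamma$, $x=(1-\tau)a+\tau b$ and $d=d_A(x)$. By (3), $d\le2\gamma r\le R/2$ and $2R-d\ge2r$. Strong convexity, (6) and (12) give
$$f(P_Ax)\le(1-\tau)f(a)+\tau f(b)-\tau(1-\tau)\Big(\frac\varkappa2-\frac m{2R-d}\Big)\|a-b\|^2,\tag{13}$$
where the large bracket is nonnegative.

Let $x_*$ be a solution of (1). Taking $a=x_*$, $b=z$ and $\tau\to0$ in (13), we get $\Delta\ge\frac{\gamma\varkappa}2\|z-x_*\|^2$. Now let $a$ denote the point $P_A((1-t)z+tx_*)$. By (13),
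$$f(a)\le f_*+(1-t)\Delta,\qquad\|a-z\|\le2t\|z-x_*\|\le\ell/2.$$

Choose $u$ for the point $a$ as in the definition of thickness. By (11), $\ell\le\omega/2500$, so $\lambda=40\ell^2/\omega^2<1$. Put $b=(1-\lambda)a+\lambda u$. For $c\in C$, formulas (4) and (5) give
$$\|b-c\|^2\ge(1-\lambda)R^2+\lambda(R+\delta)^2-\lambda R\delta\ge(R+\lambda\delta/2)^2.$$
So $A$ contains the ball with center $b$ and radius $\lambda\delta/2=20\ell^2/R$.

This ball lies within distance $2\lambda\omega=80\ell^2/\omega\le\ell/2$ of $a$, hence in $B_\ell(z)$. Finally,
$$m\cdot\frac{80\ell^2}\omega=\frac{2560\,rt^2\Delta}{\gamma\omega}\le\frac{t\Delta}2,$$
and $f_*+(1-t/2)\Delta<f(z)\le\alpha$. The bound on $f$ follows from (12). $\square$

**Theorem 3.3.** *Let $A\subset\mathbb R^n$ be proximally smooth with constant $R$ and $\delta$-thick. Suppose that (2) holds and that $\sqrt{R\delta}\le r<R$. Put $\gamma=1-r/R$ and $\Lambda=\log\frac{nR}{\gamma\delta\varepsilon}$. A randomized method finds an $\varepsilon$-solution with probability at least $2/3$, using*
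$$O\Big(n^2\,\frac{r}{\gamma\sqrt{R\delta}}\,\Lambda^3\Big)$$
*membership tests.*

*Proof.* Take $t$ from (11). Put $\Delta_k=(1-t/2)^{k-1}\varkappa r^2/2$, and let $\ell_k$ correspond to $\Delta_k$ in (11). We perform stage $k$ as long as $\Delta_k>\varepsilon\varkappa r^2$. There are $O(t^{-1}\Lambda)$ stages, and in each of them $\log(R/\ell_k)=O(\Lambda)$.

Stage $k$ will make $J_k=\lceil3n\log(R/\ell_k)\rceil$ cuts. Put $\beta=1/(3\sum_kJ_k)$, and let $s$ be the largest number allowed by Lemma 3.1 for all the $\ell_k$. Then $\log(R/s)=O(\Lambda)$. Also $s\le\delta$, so $x_1$ is $s$-inner.

At the start of stage $k$ we have an $s$-inner point $x_k\in\mathcal L_f(\alpha)$. Set $G=B_{\ell_k}(x_k)$ and repeat the following $J_k$ times.

1. Let $x$ be the center of gravity of $G$.
2. If $x$ is $s$-inner, record it and put $p=f'(x)$. If this vector is zero, then $x$ solves (1) and we stop.
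3. If $x$ is not $s$-inner, take $p$ from Lemma 3.1 with $z=x_k$ and $\ell=\ell_k$.
4. Replace $G$ by $\{y\in G\mid\langle p,y-x\rangle\le0\}$.

Let $x_{k+1}$ be the point with the least value of $f$ among $x_k$ and the recorded points. It belongs to $A$ by Lemma 3.1(i).

With probability at least $2/3$, all applications of Lemma 3.1 succeed. On this event we prove by induction that $f(x_k)-f_*\le\Delta_k$. For $k=1$ this is (3). Suppose that it holds for $k$ and fails for $k+1$. Then Lemma 3.2 applies to $z=x_k$. Let $B$ be the ball concentric with the one it provides, of half the radius.

No cut removes a point $y\in B$. For a recorded point $x$ we have $f(y)\le f_*+\Delta_{k+1}<f(x)$, so $\langle f'(x),y-x\rangle<0$. For any other cut, apply Lemma 3.1(ii) to $a=y+10\ell_k^2p/R$. Thus $B\subset G$ at the end of the stage. By Proposition 1.3,
$$(10\ell_k/R)^n\le(1-1/e)^{J_k},$$
which contradicts the choice of $J_k$.

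In total there are $O(t^{-1}n\Lambda^2)$ cuts, and each needs $O(n\Lambda)$ tests. $\square$

**Remark 3.4.** Centers of gravity are used only to keep the number of cuts small. The ellipsoid method [8] makes the arithmetic cost of a stage polynomial in $n$ and $\Lambda$, at the price of a factor $n$ in the number of tests. No smoothness of $f$ is needed.

## 4. Lower estimate for thick sets

We hide the solution at the end of a random path, as Aldous [1] did for local search on the cube. Here the path must have curvature of order at most $1/R$, and this produces the scale $\sqrt{R\delta}$.

Let $n\ge2$, $d=n-1$ and $1200\,\omega\le r<R$, and put $\ell=144\,\omega$. Write points as $(\tau,y)\in\mathbb R\times\mathbb R^d$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-1,1]^d$. Define a $C^1$ function $g$ by $g=0$ for $\tau\le0$ and
$$g''=\frac{\xi_i}{2R\sqrt d}\quad\text{on }((i-1)\ell,\,i\ell),\qquad i\ge1.$$
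Thus $\|g''\|\le1/(2R)$. For $0<a\le r$ put
$$\Gamma_a=\{\varphi(\tau)\mid0\le\tau\le a\},\quad\varphi(\tau)=(\tau,g(\tau)),\qquad A_a=\Gamma_a+B_\delta(0).$$
The *index* of a point $(\tau,y)$ is $\lceil(\tau+\delta)/\ell\rceil$. Whether a point of index at most $j$ belongs to $A_r$ depends only on $\xi_1,\dots,\xi_j$.

**Lemma 4.1.** *The sets $A_a$ are proximally smooth with constant $R$, are $\delta$-thick, and contain $B_\delta(0)$. If a point $x$ has index $j+k$ with $j\ge0$ and $k\ge3$, then*
$$\mathbb P(x\in A_r\mid\xi_1,\dots,\xi_j)\le128^{-d}\,k^{-3/2}.\tag{14}$$

*Proof.* Let $\varphi(\tau)$ be a nearest point of $\Gamma_a$ to a point $x\notin\Gamma_a$, and let $\nu$ be the unit vector from $\varphi(\tau)$ towards $x$. Then $(\tau'-\tau)\langle\nu,\varphi'(\tau)\rangle\le0$ for all $\tau'\in[0,a]$. By Taylor's formula,
$$\langle\nu,\varphi(\tau')-\varphi(\tau)\rangle\le\frac{(\tau'-\tau)^2}{4R}\le\frac{\|\varphi(\tau')-\varphi(\tau)\|^2}{4R}.$$
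So $\Gamma_a$ satisfies the supporting condition with constant $2R$. Hence $A_a$ satisfies it with constant $2R-\delta\ge R$. Thickness and the inclusion $B_\delta(0)\subset A_a$ are clear.

If $x=(\tau,y)\in A_r$, then $\|y-g(\tau)\|\le2\delta$, because $\|g'\|\le1$ up to $r+\delta$. We have
$$g(\tau)=\frac1{2R\sqrt d}\sum_ia_i\xi_i,\qquad a_i=\int_{(i-1)\ell}^{i\ell}(\tau-\sigma)_+\,d\sigma.$$
For $j<i\le j+k-2$ we get $a_i\ge(j+k-1-i)\ell^2$. Hence $\sum_{i>j}a_i^2\ge\ell^4(k-2)^3/3\ge\ell^4k^3/81$.

The coordinates of $g(\tau)$ are conditionally independent. By Proposition 1.4, its conditional density is at most $(18R\sqrt d\,\ell^{-2}k^{-3/2})^d$. A ball of radius $2\delta$ in $\mathbb R^d$ has volume at most $(9\delta/\sqrt d)^d$. The product of these bounds is $(128k^{3/2})^{-d}$. $\square$

**Theorem 4.2.** *Let $n\ge2$, $1200\sqrt{R\delta}\le r<R$ and $f(x)=\frac\varkappa2\|x-re_1\|^2$, with $x_1=0$ and $m=\varkappa r$. Suppose that a randomized method estimates $f_*$ within $\varkappa r^2/25$, with probability at least $2/3$, for every $\delta$-thick proximally smooth set with constant $R$ containing $B_\delta(0)$. Then in the worst case it makes more than*
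$$10^{-4}\,n\,\frac r{\sqrt{R\delta}}$$
*membership tests.*

*Proof.* Put $J=\lfloor r/(2\ell)\rfloor\ge4$. Consider a deterministic method that makes at most $N\le10^{-4}nr/\omega$ tests; then $N\le dJ/12$. Run it on the random set $A_r$, and call a test with the answer "yes" a *hit*.

Fix $j\ge0$. Give a test of index $j+k$ the weight $k^{-3/2}$ if $k\ge1$, and the weight $0$ otherwise. Let $W_j$ be the total weight of the tests in the run. Let $E_j$ be the event that $W_j\le d$ and some hit has index at least $j+3$. We claim that
$$\mathbb P(E_j)\le1/8.\tag{15}$$

Condition on $\xi_1,\dots,\xi_j$. Consider all paths in the decision tree of the method on which

- tests of index at most $j$ get their true answers;
- tests of index $j+1$ or $j+2$ get arbitrary answers;
- tests of index at least $j+3$ get the answer "no".

Cut each path just before its weight exceeds $d$. These paths are determined by $\xi_1,\dots,\xi_j$. Each has fewer than $3d$ branchings, so there are at most $8^d$ of them. The total weight of their tests is at most $8^dd\le16^d$.

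On the event $E_j$, the first hit of index at least $j+3$ in the actual run is one of these tests. Summing (14) over them gives $\mathbb P(E_j)\le(16/128)^d$, which proves (15).

Every test contributes at most $\sum_kk^{-3/2}<3$ to $\sum_{j\ge0}W_j$. Hence $W_j>d$ for at most $3N/d\le J/4$ values of $j$. If some hit has index greater than $J$, then at least $J/2$ of the events $E_0,\dots,E_{J-2}$ occur. By (15) and Markov's inequality, this has probability at most $1/4$.

All points of $A_r\setminus A_{r/2}$ have index greater than $J$. So, with probability at least $3/4$, the runs on $A_r$ and on $A_{r/2}$ coincide. On $A_r$ we have $f_*\le\varkappa r^2/32$, because $\|g(r)\|\le r/4$. On $A_{r/2}$ we have $f_*\ge\frac\varkappa2(r/2-\delta)^2\ge0.12\,\varkappa r^2$. One estimate cannot be correct for both sets.

Thus the two success probabilities sum to at most $5/4$. The same holds after averaging over deterministic methods, while the hypothesis requires at least $4/3$. $\square$

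**Remark 4.3.** On the problems of Theorem 4.2, and on those of Theorem 2.4 with $r<R$, the algorithm of [2] has step size $1/\varkappa$ and finds the solution in one step. The whole difficulty lies in computing a single projection.

**Remark 4.4.** For fixed $n\ge2$, $\varepsilon\le1/25$ and $1200\sqrt{R\delta}\le r\le R/2$, Theorems 3.3 and 4.2 determine the number of tests as $r/\sqrt{R\delta}$, up to logarithmic factors. We have not determined the exact power of $n$, which lies between 1 and 2. Nor do we know whether the factor $1/\gamma$ in Theorem 3.3 is necessary.
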